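\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\begin{document}
\title{Age of Information in Reservation Multi-Access Networks: Exact Analysis and Asymptotically Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the average Age of Information (AAoI) of Frame Slotted ALOHA with Reservation and Data slots (FSA-RD), in which $N$ symmetric users generate updates with probability $\rho$ per slot and contend in $V$ mini-slots with a fixed reservation probability. The known AAoI expression, due to Wang and Chen, treats the successive attempts of a user as independent. We remove this assumption and obtain the exact AAoI for every $N$. The known expression can err in either direction, and it can be too small by an arbitrarily large factor. We then optimize the protocol in the limit $N\to\infty$, with $V$ fixed and $N\rho\to\lambda\in(0,\infty]$. For a frame size with capacity $C$, the minimum AAoI is asymptotic to $N/C$ exactly when $\lambda$ is at least a threshold lying in $(C,4C/3]$. Below the threshold, we determine the minimum from a one-dimensional potential and show that it lies at a phase transition. A closed-form design is asymptotically optimal for $\lambda\ge4C/3$ and asymptotically within a factor $1.16$ of optimal at every load. In the same limit, optimized FSA-RD is strictly better than optimized fixed-probability slotted ALOHA at every load if $V\ge3$, and strictly worse at every load if $V\le2$.
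\end{abstract}

\section{Introduction}
A monitor that tracks a remote process can act only on the newest sample that has reached it. The age of that sample, called the Age of Information (AoI), is a standard measure of the quality of a status update system \cite{kaul}. When many devices share a channel, the AoI depends largely on the access protocol. Random access is attractive here because nobody has to know in advance which devices have data.

The average AoI (AAoI) of slotted ALOHA was found in \cite{yk}. Stochastic arrivals and adaptive policies were studied in \cite{chen}, age thresholds in \cite{ta,mista}, and frame slotted ALOHA in \cite{fsa}. A recurring difficulty is that the interference seen by a user is correlated over time. Exact analyses that keep this correlation exist for energy-harvesting users \cite{ngo} and for backoff protocols \cite{zhu}. Neither model has feedback, so the users' states evolve independently. Feedback couples the users and can make an ALOHA system bistable \cite{ch,kl}. The effect of bistability on AoI has been examined through fixed-point equations \cite{sun} and drift analysis \cite{munari}. For threshold ALOHA and its mini-slot variant, \cite{ta,mista} identify the prevailing equilibrium by the sign of an integral.

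Reservation protocols confine collisions to short request packets. A basic example is Frame Slotted ALOHA with Reservation and Data slots (FSA-RD) \cite{roberts,szp,cg}. Its AoI was studied by Wang and Chen \cite{wc0,wc}, and \cite{wc} is the work closest to ours. Its main result is an AAoI expression built on the stationary distribution of the number of active users. The parameters of FSA-RD are chosen there by exhaustive search, and a near-optimal rule is derived for a variant without retries, FSA-RD-One. Numerical experiments with $4$, $6$ and $8$ mini-slots indicate that optimized FSA-RD improves on optimized slotted ALOHA.

The derivation in \cite{wc} gives every attempt of a user the same averaged success probability, independently of earlier attempts. In fact a failed attempt carries information about the backlog, and the backlog persists into the next frame. This paper determines the true AAoI, and then uses it to settle the design and comparison questions for large networks.

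\subsection{Contributions}
First, we give the exact AAoI of FSA-RD for every number of users $N$ (Theorem~\ref{t1}). It requires three $N\times N$ linear systems in addition to the stationary distribution used in \cite{wc}. Two-user examples show that the expression of \cite{wc} is neither an upper nor a lower bound, and Corollary~\ref{c2} shows that it can be too small by an arbitrarily large factor.

Second, we let $N\to\infty$ with a fixed number of mini-slots and a total arrival rate tending to $\lambda\in(0,\infty]$. We characterize the limiting AAoI (Theorem~\ref{t2}) and find its minimum over all fixed reservation probabilities, however they scale with $N$ (Theorem~\ref{t3}). This yields a closed-form choice of reservation probability and frame size. In the limit it is optimal once $\lambda$ is at least $4/3$ of the capacity, and within $16\%$ of optimal otherwise (Corollary~\ref{c1}).

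Third, in the same limit, we prove that three mini-slots are necessary and sufficient for optimized FSA-RD to beat optimized fixed-probability slotted ALOHA, whatever the load. We also determine exactly when retries improve on FSA-RD-One (Theorem~\ref{t4}).

Several tools are borrowed. The age gain is used in \cite{chen}, and linear equations for joint moments of age and state are used in \cite{shs}. Our potential is built from the exponential change of measure of Cottrell, Fort and Malgouyres \cite{cfm}. It plays the role of the integral test of \cite{ta}, which relies on an explicit stationary distribution that is not available here. The exchange argument in Lemma~\ref{l4} is of the kind systematized by Topkis \cite{topkis}.

\section{System Model}
\subsection{System Description}
We use the model of \cite{wc}; Table~\ref{tab1} lists the main symbols. There are $N\ge2$ users and one access point (AP). A frame has $M\in\{2,\dots,V+1\}$ slots. The first is divided into $V$ mini-slots, and the last $K=M-1$ carry data. At the start of each slot, each user independently generates an update with probability $\rho\in(0,1]$. Thus it generates at least one update in a frame with probability $p=1-(1-\rho)^M$. We write $\bar p=1-p$.

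A user is \emph{active} in a frame if the newest update it generated before that frame has not been delivered. Each active user independently sends a request with probability $\gamma\in(0,1]$, in a uniformly chosen mini-slot. The first $K$ mini-slots holding exactly one request are given the data slots, in order. Their senders deliver those newest updates, and all other active users remain active. We exclude $V=\gamma=1$, for which the network eventually deadlocks.

\emph{Slotted ALOHA} will mean this model with $M=K=V=1$, so that the request is the data packet itself. It has a fixed transmission probability, and an update is retransmitted until it is delivered or replaced. Lemmas~\ref{l1}--\ref{l4}, Theorems~\ref{t1}--\ref{t3} and their proofs also cover this case.

\begin{table}[t]
\centering
\caption{Main Notation}\label{tab1}
\begin{tabular}{cl}
\toprule
$N,\ M,\ K,\ V$ & Users; slots, data slots and mini-slots per frame\\
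$\rho,\ p,\ \gamma$ & Generation probability per slot and per frame; reservation probability\\
$X_k,\ J_k$ & Active users in frame $k$, with and without the tagged user\\
$m_k,\ d_k,\ g_k$ & Local age, age at the AP and age gain, in frames\\
$\bar\Delta,\ \widetilde\Delta$ & True AAoI; the expression of \cite{wc}\\
$\lambda,\ a,\ c$ & Limits of $N\rho$, $Np$ and $N\gamma/V$\\
$s(u),\ C$ & Deliveries per frame at load $u$; capacity per slot\\
\bottomrule
\end{tabular}
\end{table}

With $i$ active users, inclusion--exclusion shows that exactly $w$ mini-slots hold a single request with probability
\[
\sum_{n=w}^{\min\{i,V\}}(-1)^{n-w}\binom nw\binom Vn\frac{i!}{(i-n)!}\Big(\frac\gamma V\Big)^n\Big(1-\frac{n\gamma}V\Big)^{i-n}.
\]
The number of deliveries $D_i$ is the minimum of this count and $K$. The number $X_k$ of active users in frame $k$ is a Markov chain, which moves from $i$ to
\begin{equation}\label{chain}
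i-D_i+\Bin(N-i+D_i,\,p).
\end{equation}
State $N$ can be reached in one step from every state, so the stationary distribution $(\pi_0,\dots,\pi_N)$ is unique.

\subsection{The Evolution of AoI}
Tag one user, and let $\delta(t)$ be the age at time $t$ of its newest update held by the AP. Frame $k$ starts at time $kM$. As in \cite{wc}, a delivery in its $\alpha$th slot takes effect at time $kM+\alpha$. The AAoI is $\bar\Delta=\lim_{T\to\infty}T^{-1}\sum_{t=1}^T\delta(t)$.

Let $I_k$, $A_k$ and $B_k$ indicate that in frame $k$ the tagged user is active, generates an update, and delivers an update, respectively. Put $J_k=X_k-I_k$. At the start of frame $k$, let the user's newest update come from frame $k-m_k$ and its newest delivered update from frame $k-d_k$. The \emph{age gain} $g_k=d_k-m_k$ is positive exactly when $I_k=1$, and
\begin{equation}\label{rec}
m_{k+1}=1+(1-A_k)m_k,\qquad g_{k+1}=(1-B_k)g_k+A_km_k .
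\end{equation}
We drop the index $k$ in stationary expectations.

\section{Exact Analysis of AAoI for FSA-RD}
We work with the age gain, which avoids any assumption on the times between deliveries. For $0\le j\le N-1$, define
\[
r_j=\frac{\E[D_{j+1}]}{j+1},\qquad \beta_j=\frac1{j+1}\,\E\Big[\sum_{n=1}^{D_{j+1}}(M-K+n)\Big].
\]
By symmetry, these are the means of $B_k$ and $\alpha_kB_k$ given $I_k=1$ and $J_k=j$, where $\alpha_k$ is the delivery slot. A user that is alone in the first mini-slot is always served, so
\begin{equation}\label{rb}
r_*:=\frac\gamma V\Big(1-\frac\gamma V\Big)^{N-1}\le r_j\le\gamma,\qquad r_j\le\beta_j\le Mr_j .
\end{equation}

\begin{lemma}\label{l1}
The system has a stationary version, in which $\Pr(d>2n)\le\bar p^{\,n}+(1-r_*)^n$ for $n\ge1$ and $\E[g\,r_J]=1$. From any initial state, almost surely,
\begin{equation}\label{id}
\bar\Delta=\frac1\rho-\frac{M+1}2+\E[g\,(M+\beta_J)] .
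\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{aA}.\end{proof}

\subsection{Evaluation of $\E[g\,(M+\beta_J)]$}
Let $G(h,j')=\Pr(h+\Bin(N-1-h,p)=j')$. Define $N\times N$ matrices, indexed by $0\le j,j'\le N-1$, by
\begin{align*}
\mathbf T(j,j')&=\sum_{h=0}^{j}\Pr(D_j=h)\,G(j-h,j'),\\
\mathbf S(j,j')&=\sum_{h=1}^{j+1}\Pr(D_{j+1}=h)\,\frac h{j+1}\,G(j+1-h,j'),\\
\mathbf F(j,j')&=\sum_{h=0}^{j}\Pr(D_{j+1}=h)\Big(1-\frac h{j+1}\Big)G(j-h,j').
\end{align*}
The matrix $\mathbf T$ gives the transitions of $J_k$ when the tagged user is inactive. When it is active, $\mathbf S$ and $\mathbf F$ give these transitions jointly with the events $B_k=1$ and $B_k=0$. By symmetry, the stationary law of $(I,J)$ is given by the row vectors $\bmu_0(j)=\pi_j(N-j)/N$ and $\bmu_1(j)=\pi_{j+1}(j+1)/N$. We treat $\mathbf r$, $\bbeta$ and the all-one vector $\mathbf 1$ as columns.

\begin{theorem}\label{t1}
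Let
\begin{equation}\label{sys}
\begin{gathered}
\bzeta_1=\bmu_1(\mathbf I-\bar p\mathbf F)^{-1},\qquad
\bzeta_0=(\bmu_0+\bar p\,\bzeta_1\mathbf S)(\mathbf I-\bar p\mathbf T)^{-1},\\
\mathbf y=p\big(\bzeta_0\mathbf T+\bzeta_1(\mathbf S+\mathbf F)\big)(\mathbf I-\mathbf F)^{-1}.
\end{gathered}
\end{equation}
The inverses exist, $\mathbf y\mathbf r=1$, and the AAoI is exactly
\begin{equation}\label{exact}
\bar\Delta=\frac1\rho-\frac{M+1}2+\mathbf y(M\mathbf 1+\bbeta).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{aB}.\end{proof}

\subsection{Relation to the Earlier Expression}
The expression in \cite[Eq.~(20)]{wc} is
\[
\widetilde\Delta=\frac M{\gamma p_s}+\frac1\rho-\frac{M+1}2+\frac{\sum_\alpha\alpha\varphi_\alpha}{p_s},
\]
where, in our notation, $\gamma p_s=\bmu_1\mathbf r/\bmu_1\mathbf 1$ and $\gamma\sum_\alpha\alpha\varphi_\alpha=\bmu_1\bbeta/\bmu_1\mathbf 1$. Hence $\widetilde\Delta$ is \eqref{exact} with $\mathbf y$ replaced by $\widetilde{\mathbf y}=\bmu_1/(\bmu_1\mathbf r)$. The replacement would be valid if the mean age gain of an active user did not depend on the backlog. Section~\ref{ex} shows that it changes the value.

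Let $\tau=\bmu_1\mathbf r=\E[D_X]/N$ be the probability that the tagged user delivers in a frame. Stationarity of $I_k$ gives $p\Pr(I=0)=\bar p\,\tau$. Moreover, $0\le M/p-1/\rho\le M$ (Appendix~\ref{aA}). Together with \eqref{rb} and Lemma~\ref{l1}, these facts give
\begin{equation}\label{coarse}
\bar\Delta=\frac1\rho+M\E[g]+O(M)=M\E[d]+O(M),\qquad \widetilde\Delta=\frac M\tau+O(M),
\end{equation}
with absolute implied constants.

\section{FSA-RD with a Large Number of Users}
Throughout this section $M$ and $V$ are fixed, $N\to\infty$, and $N\rho\to\lambda\in(0,\infty]$. Thus $Np\to a:=M\lambda$. A constant $\rho$ is included as $\lambda=\infty$. The reservation probability may depend on $N$.

\subsection{Evaluation of the Limiting AAoI}
Suppose the mini-slots receive independent Poisson numbers of requests with mean $u$, called the \emph{load}. Each holds a single request with probability $q(u)=ue^{-u}$. Define
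\[
Z(u)=\min\{\Bin(V,q(u)),K\},\qquad s(u)=\E[Z(u)],\qquad C=s(1)/M .
\]
A $\Bin(i,\gamma)$ number of requests can be coupled with a $\Poi(i\gamma)$ number with error probability at most $i\gamma^2$. Therefore, if $N\gamma/V\to c<\infty$,
\begin{equation}\label{poi}
\max_{0\le i\le N}d_{\rm TV}\big(D_i,Z(ci/N)\big)\to0 .
\end{equation}

For $b,u\ge0$, let $\xi=\Poi(b)-Z(u)$ with independent terms, and put $\Psi(\vartheta;b,u)=\E\int_0^\xi e^{\vartheta t}\,dt$. Then
\begin{equation}\label{psi}
\Psi(0;b,u)=b-s(u),\qquad \vartheta\,\Psi(\vartheta;b,u)=e^{b(e^\vartheta-1)}\,\E[e^{-\vartheta Z(u)}]-1 .
\end{equation}

\begin{lemma}\label{l2}
(a) The function $s$ is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$, and $s(1)ue^{1-u}\le s(u)\le Vue^{-u}$. If $c\le4$, then $s(u)/(c-u)$ is strictly increasing on $(0,c)$.

(b) For $b,u>0$, the function $\Psi(\cdot\,;b,u)$ is strictly increasing and has a unique zero $\theta(b,u)$. This zero is continuous in $(b,u)$, is strictly decreasing in $b$, and has the sign of $s(u)-b$. It tends to $-\infty$ if $q(u)\to0$ while $b$ tends to a positive number, and to $+\infty$ if $b\to0$ while $q(u)$ tends to a positive number.

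(c) The zero is also defined when $Z(u)$ is replaced by any bounded, nonnegative integer variable that is not identically zero. It is strictly increasing in that variable for the stochastic order.
\end{lemma}
\begin{proof}See Appendix~\ref{aC}.\end{proof}

By part (a), $C$ is the largest value of $s/M$, and we call it the \emph{capacity}. For $\lambda<\infty$ and $0<c<\infty$, define the potential
\begin{equation}\label{pot}
W_c(u)=\int_{c/2}^u\theta\big(a(1-v/c),v\big)\,dv,\qquad 0<u<c .
\end{equation}
Its critical points are the \emph{equilibria}, that is, the solutions of
\begin{equation}\label{eq}
s(u)=a(1-u/c).
\end{equation}
The difference of the two sides is analytic, negative at $0$ and positive at $c$. So there are finitely many equilibria, and $W_c$ decreases before the first and increases after the last. Let $\U(c)$ be the set of global minimizers of $W_c$. It is a nonempty set of equilibria, and a single point if $c\le4$. For $\lambda=\infty$, put $\U(c)=\{c\}$.

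\begin{lemma}\label{l3}
Let $\lambda<\infty$ and $N\gamma/V\to c\in(0,\infty)$. For each $\eta>0$ there is $\epsilon>0$ such that $\Pr\big(\mathrm{dist}(cX/N,\U(c))\ge\eta\big)=O(e^{-\epsilon N})$ in steady state.
\end{lemma}
\begin{proof}See Appendix~\ref{aD}.\end{proof}

\begin{theorem}\label{t2}
Let $N\gamma/V\to c$. If $0<c<\infty$, then every subsequential limit in law $L$ of $cX/N$ takes values in $\U(c)$, and along that subsequence
\begin{equation}\label{lim}
\frac{\bar\Delta}N\to\E\Big[\frac M{s(L)}\Big],\qquad \frac{\widetilde\Delta}N\to\frac M{\E[s(L)]} .
\end{equation}
If $c=0$ or $c=\infty$, both ratios tend to infinity.
\end{theorem}
\begin{proof}See Appendix~\ref{aE}.\end{proof}

By \eqref{eq}, $s$ is injective on $\U(c)$. Jensen's inequality then shows that the two limits in \eqref{lim} agree if and only if $L$ is deterministic. In particular, $\widetilde\Delta/\bar\Delta\to1$ whenever $\U(c)$ is a single point, which is consistent with the simulations in \cite{wc}.

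\subsection{Optimization of the Reservation Probability and Frame Size}
Write $u_-(c)=\min\U(c)$ and $u_+(c)=\max\U(c)$. The following lemma lets us optimize without counting the equilibria.

\begin{lemma}\label{l4}
If $c<c'$, then $u_+(c)<u_-(c')$. Both $u_\pm(c')$ tend to $u_-(c)$ as $c'\uparrow c$, and to $u_+(c)$ as $c'\downarrow c$. For all large $c$ we have $u_-(c)>1$.
\end{lemma}
\begin{proof}See Appendix~\ref{aF}.\end{proof}

Since $u_-(c)\le c$, we may define
\[
c^*=\sup\{c:u_-(c)\le1\}\in[1,\infty),\qquad u^*=u_-(c^*).
\]

\begin{theorem}\label{t3}
For fixed $M,V$ and $N\rho\to\lambda\in(0,\infty]$,
\begin{equation}\label{opt}
\lim_{N\to\infty}\ \inf_\gamma\frac{\bar\Delta}N=\kappa:=\frac M{s(u^*)},
\end{equation}
and every sequence of reservation probabilities with $\bar\Delta/N\to\kappa$ satisfies $N\gamma/V\to c^*$. There is a threshold $\lambda_c\in(C,4C/3]$, depending only on $M$ and $V$, with the following properties.

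(i) If $\lambda\ge\lambda_c$, then $\kappa=1/C$ and $c^*=1/(1-C/\lambda)$. If $\lambda>\lambda_c$, every sequence with $N\gamma/V\to c^*$ attains $\kappa$.

(ii) If $\lambda<\lambda_c$, then $u^*<1<u_+(c^*)$ and $\kappa>\max\{1/\lambda,1/C\}$. Moreover, whenever $N\gamma/V\to c>c^*$, we have $\liminf\bar\Delta/N\ge M/s(u_+(c^*))>\kappa$.
\end{theorem}
\begin{proof}See Appendix~\ref{aG}.\end{proof}

In case (ii) the optimum lies at a phase transition, where the limiting AAoI jumps upward. The next rule stays in the range $c\le4$, where the equilibrium is unique:
\begin{equation}\label{rule}
\hat\gamma=\min\Big\{1,\ \frac V{\max\{N/4,\ N-s(1)\bar p/p\}}\Big\}.
\end{equation}

\begin{corollary}\label{c1}
Under \eqref{rule}, $\bar\Delta/N$ tends to a limit $\hat\kappa\le1.16\max\{1/\lambda,1/C\}$, and $\hat\kappa=1/C$ if $\lambda\ge4C/3$. If $M\in\{2,\dots,V+1\}$ is chosen to maximize $C$, then $\hat\kappa\le1.16\min_M\kappa$ for every $\lambda$, and $\hat\kappa=\min_M\kappa$ for $\lambda\ge4C/3$.
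\end{corollary}
\begin{proof}See Appendix~\ref{aH}.\end{proof}

The transition can be located explicitly in light traffic. It is also where the independence assumption fails to leading order.

\begin{corollary}\label{c2}
(a) As $\lambda\downarrow0$,
\[
c^*\sim2\ln\frac1\lambda,\qquad \kappa-\frac1\lambda\sim\frac M{2V\ln(1/\lambda)} .
\]
In particular, $M=2$ minimizes $\kappa$ for all sufficiently small $\lambda$.

(b) For each $\lambda<\lambda_c$ there are reservation probabilities with $N\gamma/V\to c^*$ and $\liminf\bar\Delta/\widetilde\Delta\ge R(\lambda)$, where $R(\lambda)>1$ and $R(\lambda)\to\infty$ as $\lambda\downarrow0$.
\end{corollary}
\begin{proof}See Appendix~\ref{aI}.\end{proof}

\begin{remark}
Despite part (b), reservation probabilities that asymptotically minimize $\widetilde\Delta/N$ also attain $\kappa$ for the true AAoI (Appendix~\ref{aG}). The exhaustive search of \cite{wc} is therefore asymptotically sound.
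\end{remark}

\subsection{Comparison with Slotted ALOHA and FSA-RD-One}
Let $\kappa^{\rm SA}$ be the constant \eqref{opt} for slotted ALOHA at the same $\lambda$. In FSA-RD-One \cite{wc}, an update is discarded unless it is delivered in the frame after its generation. Let $\bar\Delta^o$ denote the AAoI of that scheme.

\begin{theorem}\label{t4}
Let $\lambda\in(0,\infty]$.

(i) If $V\ge3$, then $\kappa<\kappa^{\rm SA}$ for $M=2$. If $V\le2$, then $\kappa>\kappa^{\rm SA}$ for every $M\in\{2,\dots,V+1\}$.

(ii) For fixed $M$ and $V$, $\inf_\gamma\bar\Delta^o/N\to\kappa^o=M/s(\min\{1,a/V\})$. If $\lambda<V/M$, then $\kappa\le\hat\kappa<\kappa^o$. Otherwise $\kappa=\hat\kappa=\kappa^o=1/C$.
\end{theorem}
\begin{proof}See Appendix~\ref{aJ}.\end{proof}

Since $V/M\ge eC$, retries lower the arrival rate needed to reach the value $1/C$ from at least $eC$ to at most $4C/3$.

\section{Numerical Results}
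The values below are direct evaluations of our formulas or are quoted from \cite{wc}.

\subsection{Two exactly solved networks}\label{ex}
Take $N=V=2$, $M=3$ and $\gamma=1$. Then
\[
\mathbf T=\begin{pmatrix}\bar p&p\\ \bar p&p\end{pmatrix},\qquad
\mathbf S=\begin{pmatrix}\bar p&p\\ \bar p/2&p/2\end{pmatrix},\qquad
\mathbf F=\begin{pmatrix}0&0\\0&1/2\end{pmatrix},
\]
with $\bmu_0=(\bar p^2,p\bar p)/(1+p^2)$, $\bmu_1=(p\bar p,2p^2)/(1+p^2)$, $\mathbf r=(1,\frac12)^{\mathsf T}$ and $\bbeta=(2,\frac54)^{\mathsf T}$. Thus $\widetilde{\mathbf y}=(\bar p,2p)$, whereas \eqref{sys} gives
\[
\mathbf y=\widetilde{\mathbf y}+\frac{2p^3\bar p}{(1+p)(1+p^2)}\,(-1,2),\qquad
\bar\Delta-\widetilde\Delta=\frac{7p^3\bar p}{(1+p)(1+p^2)} .
\]
The difference is positive for every $\rho<1$.

Next take $N=M=2$, $V=1$ and $\gamma=p=\frac12$. Then
\[
\mathbf T=\frac14\begin{pmatrix}2&2\\1&3\end{pmatrix},\qquad
\mathbf S=\frac14\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
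\mathbf F=\frac18\begin{pmatrix}2&2\\1&5\end{pmatrix},
\]
with $\bmu_0=(1,3)/17$, $\bmu_1=(3,10)/17$, $\mathbf r=(\frac12,\frac14)^{\mathsf T}$ and $\bbeta=2\mathbf r$. Now $\widetilde{\mathbf y}=(\frac34,\frac52)$ and $\mathbf y=(\frac12+w,3-2w)$ with $w=576/2261$. Hence $\bar\Delta-\widetilde\Delta=-43/4522<0$.

\subsection{Evaluation of the closed-form design}
Table~\ref{tab2} compares \eqref{rule} with the reservation probabilities found by exhaustive search in \cite[Table II(a)]{wc}, at the frame sizes reported there. Although $N$ is only $30$, the two agree to within $0.01$ for $\rho\ge0.04$. The gaps can be larger at the two lightest loads. In five of those six cases the term $N/4$ in \eqref{rule} is the larger one, and Corollary~\ref{c1} does not assert optimality in that range.

\begin{table}[t]
\centering
\caption{$\hat\gamma$ and, in parentheses, the searched value from \cite{wc}, for $N=30$. The frame size is $M=2$ in entries marked $\dagger$ and $M=3$ elsewhere}\label{tab2}
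\begin{tabular}{cccccc}
\toprule
$V$&$\rho=0.01$&$\rho=0.02$&$\rho=0.04$&$\rho=0.08$&$\rho=0.1$\\
\midrule
4&0.533 (0.82)$^\dagger$&0.416 (0.38)$^\dagger$&0.200 (0.20)&0.158 (0.16)&0.151 (0.15)\\
6&0.800 (1)$^\dagger$&0.800 (0.85)&0.346 (0.35)&0.248 (0.25)&0.235 (0.24)\\
8&1 (1)&1 (1)&0.502 (0.50)&0.340 (0.34)&0.319 (0.32)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We obtained the exact AAoI of FSA-RD for any number of users. For large networks we found the minimum AAoI over fixed reservation probabilities, gave a closed-form design with a guarantee at every load, and showed that reservation beats fixed-probability slotted ALOHA exactly when there are at least three mini-slots. These asymptotic results concern the term of order $N$, with the time average taken before $N\to\infty$. Finite-$N$ error bounds for the design rule, the time needed to approach steady state, and adaptive reservation probabilities are not treated here.

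\appendices
\section{Proof of Lemma \ref{l1}}\label{aA}
Drive the system by an i.i.d.\ sequence of frame inputs indexed by $\mathbb Z$. Each input lists the generation times and potential requests of all users. With probability $p^N$, every user generates an update in a given frame, and the buffers after such a frame do not depend on the past. The buffers and deliveries can thus be defined as shift-invariant functions of past inputs. This gives a stationary ergodic version. A copy with any initial state has the same AoI once such a frame and a later tagged delivery have occurred.

Suppose the tagged user generates an update in frames $k-2n,\dots,k-n-1$ and that $d_k>2n$. Then it is active and unserved in each of frames $k-n,\dots,k-1$. With \eqref{rb}, this proves the tail bound, so all moments of $d$, $m$ and $g$ are finite. Since $\E[m]=1/p$, taking expectations in \eqref{rec} gives $\E[gB]=p\,\E[m]=1$. Given the past, $B_k$ and $\alpha_kB_k$ have means $r_{J_k}$ and $\beta_{J_k}$ on $\{g_k>0\}$. Hence $\E[gr_J]=1$ and $\E[g\alpha B]=\E[g\beta_J]$.

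Condition on all requests and on the frames in which each user generates an update. This determines $m_k,d_k,B_k$ and $\alpha_k$. In each frame with $A_k=1$, the time from the last generation to the end of the frame still has the same mean $\ell\in[1,M]$. The age of the newest update at a frame boundary is geometric with mean $1/\rho$, so $1/\rho=M(1/p-1)+\ell$. Conditionally, $\delta(kM)$ has mean $M(d_k-1)+\ell$, and a delivery lowers the AoI by $Mg_k$ on average. The conditional mean of $M^{-1}\sum_{n=1}^M\delta(kM+n)$ is therefore
\[
M(d_k-1)+\ell+\frac{M+1}2-g_kB_k(M+1-\alpha_k).
\]
Its expectation is the right side of \eqref{id}. The ergodic theorem completes the proof.

\section{Proof of Theorem \ref{t1}}\label{aB}
The nonnegative matrices $\bar p\mathbf F$, $\bar p\mathbf T$ and $\mathbf F$ have all row sums below one, so the inverses exist. Define $\bzeta_e(j)=\E[m\,1_{\{I=e,J=j\}}]$ and $\mathbf y(j)=\E[g\,1_{\{J=j\}}]$. Given the past, the law of $(B_k,J_{k+1})$ depends only on $(I_k,J_k)$, and $A_k$ is independent of this pair. When $A_k=0$, we have $I_{k+1}=1$ exactly if $I_k=1$ and $B_k=0$. Multiplying \eqref{rec} by indicators of the next state and taking expectations gives
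\begin{gather*}
\bzeta_1=\bmu_1+\bar p\,\bzeta_1\mathbf F,\qquad
\bzeta_0=\bmu_0+\bar p\,(\bzeta_0\mathbf T+\bzeta_1\mathbf S),\\
\mathbf y=\mathbf y\mathbf F+p\big(\bzeta_0\mathbf T+\bzeta_1(\mathbf S+\mathbf F)\big).
\end{gather*}
These equations are \eqref{sys}, and Lemma~\ref{l1} gives the remaining claims.

\section{Proof of Lemma \ref{l2}}\label{aC}
(a) Write $s(u)=h(q(u))$, where $h(q)=\E\min\{\Bin(V,q),K\}$. We have $h(0)=0$, and $h'(q)=V\Pr(\Bin(V-1,q)<K)$ is positive and nonincreasing on $[0,1/e]$, with $h'(0)=V$. This gives the monotonicity of $s$ and both bounds. It also gives $0<qh'(q)/h(q)\le1$, so $(\ln s)'(u)\ge\min\{0,1/u-1\}$. Hence
\[
\frac{d}{du}\ln\frac{s(u)}{c-u}\ge\min\Big\{\frac1{c-u},\ \frac1u+\frac1{c-u}-1\Big\}.
\]
Since $1/u+1/(c-u)\ge4/c$, for $c\le4$ the right side is positive except possibly at $u=c/2$.

(b), (c) We have $\partial_\vartheta\Psi=\E\int_0^\xi te^{\vartheta t}dt>0$. Since $\xi$ takes both signs, $\Psi\to\pm\infty$ as $\vartheta\to\pm\infty$. So the zero exists and is unique, and it is continuous because $\Psi$ is. Its sign follows from \eqref{psi}. The map $z\mapsto\int_0^ze^{\vartheta t}dt$ is strictly increasing, so a strict stochastic increase of $\xi$ raises $\Psi$ and lowers its zero. This proves both monotonicity claims. Finally, $\Psi$ is continuous in $(b,q)$. It is positive for all $\vartheta$ when $q=0<b$, and negative for all $\vartheta$ when $b=0<q$. The two limits follow.

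\section{Proof of Lemma \ref{l3}}\label{aD}
We construct a test function whose drift is negative away from one global minimizer.

Put $\theta_0(x)=\theta(a(1-x),cx)$ for $0<x<1$. Let $[x_1,x_2]$ be the convex hull of its zeros, and fix $H>\max_{[x_1,x_2]}|\theta_0|$. Let $\hat\theta$ be $\theta_0$ clipped to $[-H,H]$. By Lemma~\ref{l2}(b), it extends continuously to $\mathbb R$ with the values $-H$ for $x\le0$ and $H$ for $x\ge1$. Fix $x_0$ with $cx_0\in\U(c)$. Then $\hat\theta\ge\theta_0$ on $(0,x_0]$ and $\hat\theta\le\theta_0$ on $[x_0,1)$.

Clipping preserves signs and changes nothing on $[x_1,x_2]$. So $U(x)=\int_{x_0}^x\hat\theta$ is nonnegative and vanishes exactly when $cx\in\U(c)$. Choose $\epsilon>0$ such that $U\ge3\epsilon$ on the compact set $E=\{x\in[0,1]:\mathrm{dist}(cx,\U(c))\ge\eta\}$. Put $\eta'=\min\{\eta/c,\epsilon/H\}$ and
\[
\phi(x)=U(x)-\epsilon|x-x_0|,\qquad f(i)=\int_{Nx_0}^i\mathrm{sgn}(t-Nx_0)\,e^{N\phi(t/N)}\,dt .
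\]
Let $\xi_i$ be the increment of the chain \eqref{chain} from state $i$. Then $\E[f(i+\xi_i)]-f(i)=e^{N\phi(i/N)}Q_N(i)$, where
\[
Q_N(i)=\E\int_0^{\xi_i}\mathrm{sgn}(i+t-Nx_0)\,e^{N[\phi((i+t)/N)-\phi(i/N)]}\,dt .
\]
The integral has absolute value at most $|\xi_i|e^{(H+\epsilon)|\xi_i|}$. Also, $|\xi_i|$ is stochastically at most $K+\Bin(N,p)$, and each exponential moment of this variable is bounded in $N$. The integrals are therefore uniformly integrable, and $|Q_N(i)|\le Q$ for a constant $Q$.

Suppose $i/N\to x$ with $|x-x_0|\ge\eta'$, and let $\sigma=\mathrm{sgn}(x-x_0)$. By \eqref{chain} and \eqref{poi}, $\xi_i$ converges in law to $\Poi(a(1-x))-Z(cx)$ with independent terms. As $\phi$ is continuously differentiable near $x$,
\[
Q_N(i)\to\sigma\,\Psi\big(\hat\theta(x)-\sigma\epsilon;\ a(1-x),\ cx\big).
\]
This limit is negative. For $x_0<x<1$, the first argument is below $\theta_0(x)$. For $0<x<x_0$, it is above $\theta_0(x)$. At $x=1$ the function $\Psi$ is everywhere negative, and at $x=0$ it is everywhere positive. The limit is also continuous in $x$. By compactness, there is $\nu>0$ such that, for large $N$, $Q_N(i)\le-\nu$ whenever $|i/N-x_0|\ge\eta'$.

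Stationarity gives $\sum_i\pi_ie^{N\phi(i/N)}Q_N(i)=0$. We have $\phi\le\epsilon$ within distance $\eta'$ of $x_0$. The set $E$ lies outside this neighborhood, and $\phi\ge2\epsilon$ on $E$. Hence $\nu e^{2\epsilon N}\Pr(X/N\in E)\le Qe^{\epsilon N}$, as required.

\section{Proof of Theorem \ref{t2}}\label{aE}
First let $0<c<\infty$. By \eqref{poi}, $N\tau\to\E[s(L)]$, so the limit of $\widetilde\Delta/N$ follows from \eqref{coarse} once $L$ is known to lie in $\U(c)$. Both $1/p$ and $1/r_*$ are $O(N)$, so Lemma~\ref{l1} gives
\begin{equation}\label{mom}
\E[m^2]+\E[g^2]=O(N^2).
\end{equation}

\emph{The case $\lambda=\infty$.} We have $\E[N-X]=N\tau\bar p/p\le K/p=o(N)$, so $L=c$. By \eqref{poi} and \eqref{rb}, $Nr_J$ is bounded and tends to $s(c)$ in probability. From $\E[(g/N)(Nr_J)]=1$, \eqref{mom} and Cauchy--Schwarz, we get $\E[g]/N\to1/s(c)$. Now apply \eqref{coarse}.

\emph{The case $\lambda<\infty$.} Lemma~\ref{l3} shows that $L\in\U(c)$. Let $3\eta$ be smaller than all gaps in $\U(c)\cup\{0\}$. Fix $u\in\U(c)$, and let $\psi_k$ indicate that $|cX_k/N-u|<\eta$. If $\psi_{k+1}\ne\psi_k$, then either one of the two states lies in the exceptional set of Lemma~\ref{l3}, or $|X_{k+1}-X_k|\ge\eta N/c$. Both events have exponentially small probability. By \eqref{mom} and Cauchy--Schwarz, replacing $\psi_{k+1}$ by $\psi_k$ changes $\E[m_{k+1}\psi_{k+1}]$ and $\E[g_{k+1}\psi_{k+1}]$ by $o(1)$. Stationarity and \eqref{rec} therefore give
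\[
p\,\E[m\psi]=\E[\psi]+o(1),\qquad \E[g\,r_J\psi]=p\,\E[m\psi]+o(1).
\]
Thus $\E[g\,r_J\psi]\to\Pr(L=u)$. On $\{\psi=1\}$, \eqref{poi} gives $Nr_J=c\,s(u)/u+O(\eta)+o(1)$ uniformly. The exceptional set contributes $o(1)$ to $\E[g]$. Summing over $u$ and letting $\eta\downarrow0$ gives $\E[g]/N\to\E[L/(c\,s(L))]$. By \eqref{eq},
\begin{equation}\label{little}
\frac1\lambda+\frac{Mu}{c\,s(u)}=\frac M{s(u)}\qquad(u\in\U(c)),
\end{equation}
and \eqref{coarse} yields \eqref{lim}.

\emph{The cases $c=0$ and $c=\infty$.} The event $d_k\le n$ requires a delivery in the preceding $n$ frames, so it has probability at most $n\tau$. Hence $\E[d]\ge\sum_{n\ge0}(1-n\tau)^+\ge1/(2\tau)$. By \eqref{coarse}, it suffices to show that $N\tau\to0$. For $c=0$ this follows from $\tau\le\gamma$.

For $c=\infty$, we have
\[
\epsilon_N:=\max_{i\ge N/4}\Pr(D_i>0)\le N\gamma\,e^{-\gamma(N/4-1)/V}\to0 .
\]
From a state $i\le N/2$, the chain moves up with probability at least $\Pr(\Bin(\lceil N/2\rceil,p)>K)$, which exceeds a constant $\omega>0$ for large $N$. Balancing the stationary flows across the cut between $i$ and $i+1$ gives
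\[
\omega\pi_i\le\sum_{j=i+1}^{i+K}\pi_j\Pr(D_j>0).
\]
So $\pi_i\le(K/\omega)\pi_j$ for some $j\in(i,i+K]$, with an extra factor $\epsilon_N$ if $i\ge N/4$. Start at any $i<N/4$ and iterate until the index exceeds $N/2$. There are at most $N$ steps, and at least $N/(4K)-1$ of them carry the extra factor. Therefore
\[
\Pr(X<N/4)\le N(K/\omega)^N\epsilon_N^{N/(4K)-1}\to0,
\]
and $N\tau\le K\big(\Pr(X<N/4)+\epsilon_N\big)\to0$.

\section{Proof of Lemma \ref{l4}}\label{aF}
The case $\lambda=\infty$ is immediate, so let $\lambda<\infty$. Take $c<c'$, $u\in\U(c)$ and $u'\in\U(c')$. Equation~\eqref{eq} rules out $u=u'$. If $u'<u$, minimality gives
\[
\int_{u'}^uW_c'(v)\,dv\le0\le\int_{u'}^uW_{c'}'(v)\,dv .
\]
But $W_{c'}'<W_c'$ on $(0,c)$, because $\theta$ is strictly decreasing in $b$. Hence $u<u'$.

Next let $c_n\to c$ and $u_n\in\U(c_n)$ with $u_n\to u$. Then $u$ solves \eqref{eq}, so $0<u<c$. For each $v\in(0,c)$ we can pass to the limit in $\int_{u_n}^vW_{c_n}'\ge0$, which shows that $u\in\U(c)$. Together with monotonicity, this gives the one-sided limits.

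Finally, suppose $c>2$ and $u=u_-(c)\le1$. Then
\[
0\le W_c(c/2)-W_c(u)\le\int_u^{c/2}\theta(a/2,v)\,dv .
\]
By Lemma~\ref{l2}(b), $\theta(a/2,\cdot)$ is bounded above on $(0,\infty)$ and tends to $-\infty$ at infinity. So the last integral is negative for all large $c$, a contradiction.

\section{Proof of Theorem \ref{t3}}\label{aG}
\emph{The optimal value.} Lemma~\ref{l4} gives $u^*\le1\le u_+(c^*)$. Let $u\in\U(c)$. If $c=c^*$, then $s(u)\le s(u^*)$, by \eqref{eq} when $\lambda<\infty$ and trivially otherwise. If $c<c^*$, then $u<u^*\le1$, so $s(u)<s(u^*)$. If $c>c^*$, then $u>u_+(c^*)\ge1$, so
\begin{equation}\label{jump}
s(u)<s(u_+(c^*))\le s(u^*).
\end{equation}
Every sequence of reservation probabilities has a subsequence to which Theorem~\ref{t2} applies. Along it, $\lim\bar\Delta/N\ge\kappa$, with strict inequality unless $c=c^*$. Conversely, $\gamma=cV/N$ with a fixed $c<c^*$ gives $\limsup\bar\Delta/N\le M/s(u_-(c))$, which tends to $\kappa$ as $c\uparrow c^*$. This proves \eqref{opt} and the claim on optimal sequences.

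The same argument gives $\inf_\gamma\widetilde\Delta/N\to\kappa$. If $\widetilde\Delta/N\to\kappa$, then every subsequential limit has $\E[s(L)]=s(u^*)$. Hence $s(L)=s(u^*)$ almost surely, and $\bar\Delta/N\to\kappa$. This proves the Remark.

\emph{The threshold.} For $\lambda=\infty$ we have $c^*=u^*=1$, and (i) holds. Let $\lambda<\infty$. The point $1$ is an equilibrium exactly when $a>s(1)$ and $c=c_0(a):=a/(a-s(1))$. In that case $W_{c_0}$ is strictly decreasing on $(0,1)$. By Lemma~\ref{l4}, $u^*=1$ holds if and only if $a>s(1)$ and $1\in\U(c_0)$, and then $c^*=c_0$. The condition $1\in\U(c_0)$ reads
\begin{equation}\label{thr}
\int_1^u\theta\big(s(1)-(a-s(1))(v-1),\,v\big)\,dv\ge0\qquad\text{for all }u\in(1,c_0(a)).
\end{equation}
As $a$ grows, the integrand increases strictly and $c_0(a)$ decreases. So if \eqref{thr} holds for some $a$, it holds with strict inequality for every larger $a$, and then $\U(c_0)=\{1\}$.

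Condition \eqref{thr} holds for $a=4s(1)/3$, because then $c_0=4$ and the equilibrium is unique. It fails for $a$ close to $s(1)$, because $c_0\to\infty$ and the integral for $u=2$ tends to $\int_1^2\theta(s(1),v)\,dv<0$. Let $M\lambda_c$ be the infimum of the values $a>s(1)$ that satisfy \eqref{thr}. Then $C<\lambda_c\le4C/3$, and \eqref{thr} holds at the infimum by continuity. With Theorem~\ref{t2}, this proves (i).

If $\lambda<\lambda_c$, then $u^*<1$, so $\kappa>1/C$. Also $s(u^*)<a$ by \eqref{eq}, so $\kappa>1/\lambda$. Equation~\eqref{eq} has at most one solution in $(0,1]$, whence $u_+(c^*)>1$ and $s(u_+(c^*))<s(u^*)$. Now \eqref{jump} and Theorem~\ref{t2} give (ii).

\section{Proof of Corollary \ref{c1}}\label{aH}
We have $N\hat\gamma/V\to\hat c=1/\max\{1/4,1-C/\lambda\}\le4$. So $\U(\hat c)$ is a single point $\hat u$, and $\hat\kappa=M/s(\hat u)$. If $\lambda\ge4C/3$, then $\hat u=1$.

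Otherwise $\hat c=4$, and $\hat u<1$ solves $s(u)/(1-u/4)=a$. By Lemma~\ref{l2}(a), $\hat u$ increases with $\lambda$. Let $u_1$ be its value at $\lambda=C$. For $\lambda\le C$ we have $\lambda\hat\kappa=1/(1-\hat u/4)\le1/(1-u_1/4)$. For $C\le\lambda<4C/3$ we have $C\hat\kappa\le s(1)/s(u_1)=1/(1-u_1/4)$. Moreover,
\[
\frac{s(0.551)}{s(1)}\ge0.551\,e^{0.449}>0.863>1-\frac{0.551}4 ,
\]
so $u_1<0.551$ and $1/(1-u_1/4)<1.16$. The claims on the joint optimum follow because $\kappa\ge\max\{1/\lambda,1/C\}$ for every frame size.

\section{Proof of Corollary \ref{c2}}\label{aI}
(a) We first show that
\begin{equation}\label{logb}
\big|\theta(b,u)-\ln(q(u)/b)\big|\le1+\ln V\qquad(0<b\le1,\ u>0).
\end{equation}
Write $q=q(u)$. Let $\vartheta$ be the zero obtained with $\Bin(n,q)$ in place of $Z(u)$, and put $t=q(e^{-\vartheta}-1)>-1/e$. By \eqref{psi}, $n\ln(1+t)=b(1-e^\vartheta)\le1$, so $t\le e-1$. The same equations give
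\[
e^\vartheta=\frac{nq}b\cdot\frac{\ln(1+t)}t,
\]
with the last factor read as $1$ at $t=0$. On $(-1/e,e-1]$ this factor lies in $[1/e,e]$. Since $Z(u)$ lies stochastically between $\Bin(1,q)$ and $\Bin(V,q)$, Lemma~\ref{l2}(c) gives \eqref{logb}.

Put $\Lambda=\ln(1/a)\to\infty$ and $c=\chi\Lambda$ with $1\le\chi\le3$. By \eqref{logb}, uniformly in $0<x<1$,
\begin{equation}\label{light}
\theta(a(1-x),cx)=\Lambda+\ln(cx)-cx-\ln(1-x)+O(1).
\end{equation}
Integration shows that, up to an additive constant, $W_c(cx)/(c\Lambda)=x-\chi x^2/2+o(1)$, uniformly in $x$ and $\chi$. Equation~\eqref{light} also shows that an equilibrium $u=cx\ge1$ has $u\ge\Lambda-O(1)$, so that $x\ge1/4$ for small $a$.

For fixed $\chi<2$, the function $x-\chi x^2/2$ is minimized on $[0,1]$ only at $0$. So all points of $\U(c)$ have $x\to0$, and hence lie below $1$ for small $a$. For fixed $\chi>2$, it is minimized only at $1$, so all points of $\U(c)$ exceed $1$. By Lemma~\ref{l4}, $c^*\sim2\Lambda\sim2\ln(1/\lambda)$.

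Since $u^*\le1$ and $s(u^*)<a$, we have $u^*\to0$ and $s(u^*)\sim Vu^*$. Then \eqref{little} gives $\kappa-1/\lambda\sim M/(Vc^*)$.

(b) Fix $\lambda<\lambda_c$. Let $w_N(c)$ be the stationary probability of $\{c^*X/N>1\}$ when $\gamma=cV/N$. It is continuous in $c$, since the finite chain has a unique stationary law. Recall that $u^*<1<u_+(c^*)$. By Lemmas~\ref{l3} and \ref{l4}, $w_N(c^*-\epsilon)\to0$ and $w_N(c^*+\epsilon)\to1$ for every small $\epsilon>0$. The intermediate value theorem and a diagonal choice give $c_N\to c^*$ with $w_N(c_N)=1/2$ for large $N$.

Let $u'>1$ be the second smallest point of $\U(c^*)$, and put
\[
z=\frac{s(u^*)}{s(u')}=\frac{c^*-u^*}{c^*-u'}>1 .
\]
For $\gamma=c_NV/N$, every subsequential limit $L$ equals $u^*$ with probability $1/2$ and is at least $u'$ otherwise. If $L'$ is an independent copy, Theorem~\ref{t2} gives along the subsequence
\[
\frac{\bar\Delta}{\widetilde\Delta}\to\frac12\,\E\Big[\frac{s(L)}{s(L')}+\frac{s(L')}{s(L)}\Big]\ge\frac12+\frac{z+1/z}4=:R(\lambda)>1 .
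\]
As $\lambda\downarrow0$, the rescaled potential at $c^*$ tends to $x-x^2$, whose minimizers on $[0,1]$ are $0$ and $1$. Since $u'/c^*\ge1/4$, we get $u'/c^*\to1$. Also $u^*/c^*\to0$, so $z\to\infty$.

\section{Proof of Theorem \ref{t4}}\label{aJ}
(i) We begin with a comparison principle. Consider two instances of the model, marked by subscripts $1$ and $2$, and suppose that
\begin{equation}\label{cmp}
\theta_1(M_1b,u)>\theta_2(M_2b,u)\qquad\text{for all }0<b\le C_2,\ u>0 .
\end{equation}
We claim that $\kappa_1<\kappa_2$. Taking $b=C_2$ and $u=1$ gives $C_1>C_2$, which settles $\lambda=\infty$.

For $\lambda<\infty$, let $c=c_2^*$. If $u_2^*\le v<c$, then $\lambda(1-v/c)\le s_2(u_2^*)/M_2\le C_2$. So $W_{1,c}'>W_{2,c}'$ on $[u_2^*,c)$, and for $u>u_2^*$,
\[
W_{1,c}(u)-W_{1,c}(u_2^*)>W_{2,c}(u)-W_{2,c}(u_2^*)\ge0 .
\]
Also $W_{1,c}'(u_2^*)>0$. Every point of $\U_1(c)$ is therefore below $u_2^*$. By Theorem~\ref{t2} and \eqref{eq},
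\[
\kappa_1\le\max_{u\in\U_1(c)}\frac1{\lambda(1-u/c)}<\frac1{\lambda(1-u_2^*/c)}=\kappa_2 .
\]

\emph{The case $V\le2$.} Let instance 1 be slotted ALOHA and instance 2 be FSA-RD, and write $q=q(u)$. Since $V\le M$ and $Z_2(u)\le M-1$, the variable $Z_2(u)$ is strictly stochastically smaller than $\Bin(M,q)$. The increment $\Poi(Mb)-\Bin(M,q)$ is a sum of $M$ independent slotted ALOHA increments, so by \eqref{psi} its zero is $\theta_1(b,u)$. Lemma~\ref{l2}(c) gives \eqref{cmp}.

\emph{The case $V\ge3$.} Let instance 1 be FSA-RD with $M=2$, and let instance 2 be slotted ALOHA, so $C_2=1/e$. Here $Z_1(u)$ is Bernoulli with mean $h=1-(1-q)^V$. As $q\le1/e$,
\[
h/q-2\ge t_0:=1-3q+q^2>0 .
\]
Fix $b\le1/e$ and let $\vartheta=\theta_2(b,u)$. We must show that $\Psi_1(\vartheta;2b,u)<0$. If $\vartheta=0$, then $b=q$ and $\Psi_1=2q-h<0$. Otherwise put $t=q(e^{-\vartheta}-1)$, whose sign is opposite to that of $\vartheta$. By \eqref{psi}, $e^{b(e^\vartheta-1)}=1/(1+t)$, and hence
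\[
\vartheta\,\Psi_1(\vartheta;2b,u)=\frac{1+ht/q}{(1+t)^2}-1=\frac{t\,(h/q-2-t)}{(1+t)^2}.
\]
It remains to show that $t<t_0$. Suppose $t\ge t_0$, and put $z=1-q>0.63$. Using $1-e^\vartheta=t/(q+t)$ and $\ln(1+t)\ge2t/(2+t)$, we obtain
\[
b=\frac{(q+t)\ln(1+t)}t\ge\frac{2(q+t)}{2+t}\ge\frac{2(q+t_0)}{2+t_0}=\frac{2z^2}{1+z+z^2}>0.39 .
\]
This contradicts $b\le1/e$, and \eqref{cmp} follows.

(ii) In FSA-RD-One the deliveries in different frames are independent, so \cite[Eq.~(26)]{wc} is exact. It gives $\bar\Delta^o=M/\tau^o+O(M)$, where $\tau^o$ is the probability that a given user delivers in a frame. Each user independently sends a request with probability $p\gamma$. If $Np\gamma/V\to u<\infty$, then $u\le a/V$, and $N\tau^o\to s(u)$ by \eqref{poi}. If $Np\gamma\to\infty$, then $N\tau^o\le Np\gamma(1-p\gamma/V)^{N-1}\to0$. The best limit is thus $s(\min\{1,a/V\})$, and it is attained by the rule $\gamma=\min\{1,V/(Np)\}$ of \cite[Lemma~5]{wc}. This gives $\kappa^o$.

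If $\lambda\ge V/M$, then $\lambda\ge eC>4C/3$ by Lemma~\ref{l2}(a), and all three constants equal $1/C$. Otherwise put $u_0=a/V<1$. It suffices to show that $\hat u>u_0$, with $\hat u\le1$ as in Appendix~\ref{aH}. This is clear if $\hat u=1$. If $\hat u<1$, then $\hat c=4$ and
\[
s(u_0)\le ae^{-u_0}<a(1-u_0/4).
\]
The monotonicity of $s(u)/(4-u)$ then gives $\hat u>u_0$.

\end{document}
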